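# Can Similarity Queries Replace Membership Queries in Fuzzy $k$-Means?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fuzzy clustering with queries, an expert holds a soft clustering, and a learner asks either for membership weights or for similarities between items. Huleihel, Mazumdar and Pal reduced the first kind of query to the second, using exact similarities of pairs and triplets. We ask what similarities are worth when the expert holds a solution of the fuzzy $k$-means problem.

With exact answers, triplets are unnecessary. For every fixed rational fuzzifier and almost every sufficiently large dataset in $\mathbb R^d$, $d\ge2$, a fixed list of $\mathsf{poly}(k,d)$ pairwise queries recovers the solution exactly in polynomial time. For the usual fuzzifier $\alpha=2$, the list has length $O(k^2d^2)$.

With slightly inexact answers, the reduction has no efficient substitute. For all constants $c\in(0,1)$ and $C$, and for $\alpha=1+2/(d-3)$, finding a $(1+n^{-c})$-approximate clustering of $n$ items is NP-hard under randomized reductions, even if all similarities of all orders of an optimal solution are available to within $n^{-C}$. Membership queries of fixed polynomial accuracy solve the same problem in polynomial time.

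## 1 Introduction

The $k$-means problem becomes easier when the learner may ask an expert whether two items belong together [1, 3]. Such questions are attractive because the expert does not have to name the clusters. They also lose nothing: comparing an item with one representative of each cluster reveals its label.

Fuzzy $k$-means [4] replaces the label of item $i$ by a probability vector $\mathsf U_i$ over the clusters. Huleihel, Mazumdar and Pal [13] extended the query model to this setting. Their algorithms ask for entries $\mathsf U_{ij}$. Since an expert may be unable to supply these, they show how to obtain them from similarities such as $\langle \mathsf U_p,\mathsf U_q\rangle$.

### 1.1 Membership vs. Similarity Queries

The reduction in [13] treats $\mathsf U$ as an unknown matrix and ignores the positions of the items. It works with pairs if every cluster has pure items, whose membership equals one. Otherwise it assumes a rank condition, asks about triplets, and decomposes a tensor. Noise is treated separately in [13], for membership queries only.

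This leaves two gaps. In a fuzzy $k$-means solution an item is pure only if it coincides with a center, so the pairwise version rarely applies. Moreover, nothing guarantees that either version survives noise. We therefore ask:

> *When the expert holds a fuzzy $k$-means solution, are similarity queries as useful as membership queries?*

### 1.2 Our Contributions and Techniques

**Exact pairs suffice.** If $k\ge3$ and $\mathsf U$ is positive, a small rotation of its rows about the all-ones vector gives a membership matrix with the same pairwise similarities. Theorem 1 shows that the positions of the items remove this ambiguity on almost every dataset, and do so efficiently. The number of queries is independent of $n$, of the cluster sizes and of any margin. The algorithm finds the linear relations between memberships and squared distances, and reads the centers from them as eigenvalues.

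**Inexact similarities of all orders do not suffice.** Our main result, Theorem 2, shows that the problem remains NP-hard when every similarity of an optimal solution is known to any prescribed inverse-polynomial accuracy. It also remains hard given exact similarities of bounded order for an almost optimal solution. The learner may output any good solution, and there is no query budget.

The proof uses the fact that, for a suitable fuzzifier, the objective is built from the Newtonian kernel. Spherical harmonics then let us design data whose optimal centers lie near the zeros of a prescribed polynomial and have prescribed moments. We make each center encode a satisfying assignment of a circuit. Secret sharing hides the assignment from the low-degree moments, and these moments determine the similarities to the required accuracy.

The fuzzifier in Theorem 2 depends on the dimension, and we do not prove this hardness for a fixed fuzzifier. For $\alpha=2$ we show unconditionally that inexact similarities cannot identify the expert's centers (Theorem 3).

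### 1.3 Related Work

The closest work is [13]. Its query bounds depend on $\log n$, on the smallest cluster size, on a margin and on the desired accuracy. Its analysis assumes that membership in a cluster decreases with the distance to its center, which we do not assume. Overlapping binary clusters were studied in [12]. Conditions under which $\mathsf U\mathsf U^T$ alone determines $\mathsf U$ appear in [11], and they require zero entries.

For hard $k$-means, the computational lower bounds in [1, 3] restrict the number of queries, as they must, since all the answers together reveal the optimum. We know of no earlier hardness result for fuzzy $k$-means with an oracle. Approximation schemes for fixed $k$, without queries, are given in [5]. The scaling $\alpha-1=\Theta(1/d)$ is familiar: on isotropic data, much larger fuzzifiers draw the centers to the mean [19, 20].

Several of our tools are borrowed. Lemma 4 is a variant of the locally simulatable witnesses used in zero-knowledge proofs [10, 15] and private circuits [14]; see [7] for a quantum version. Its parity constraints are Tseitin's [18]. Matching moments by moving points goes back to averaging sets [17], and moment matching is a standard source of lower bounds for mixtures [16]. Reading points from commuting multiplication operators is classical [8].

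### 1.4 Organization

Section 2 defines the model. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

## 2 Model Formulation and Background

### 2.1 The Optimization Problem

Let $\mathcal X=(x_1,\dots,x_n)$ be points in $\mathbb R^d$, let $\alpha>1$ be the *fuzzifier*, and put $s=1/(\alpha-1)$. The fuzzy $k$-means problem is to minimize
$$\mathsf J(\boldsymbol\mu,\mathsf U)=\sum_{i=1}^n\sum_{j=1}^k \mathsf U_{ij}^\alpha\|x_i-\mu_j\|^2$$
over centers $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ and nonnegative matrices $\mathsf U$ with unit row sums. We write $\mathsf{OPT}$ for the minimum. For fixed centers, the best memberships and their cost are [4]
$$\mathsf U_{ij}=\frac{\|x_i-\mu_j\|^{-2s}}{\sum_l\|x_i-\mu_l\|^{-2s}},\qquad \mathsf J(\boldsymbol\mu)=\sum_i\Big(\sum_j\|x_i-\mu_j\|^{-2s}\Big)^{-1/s}.\tag{1}$$
An item that coincides with some centers is split equally among them. For fixed memberships, the best centers are
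$$\mu_j=\frac{\sum_i\mathsf U_{ij}^\alpha x_i}{\sum_i\mathsf U_{ij}^\alpha}.\tag{2}$$
A clustering is *stationary* if it satisfies both (1) and (2). This includes the optimal solutions.

### 2.2 Domain Expert/Oracle

**Definition 1 (Oracles).** A *membership query* $(i,j)$ asks for $\mathsf U_{ij}$. A *similarity query of order $t$* asks for
$$\mathcal O(i_1,\dots,i_t)=\sum_{j=1}^k\mathsf U_{i_1j}\cdots \mathsf U_{i_tj}.$$
An oracle has *tolerance* $\tau$ if it may return any number within $\tau$ of the true value.

Orders two and three, on distinct items, are the similarity queries of [13]. Our algorithm uses distinct items only, while our lower bounds allow repetitions.

### 2.3 Objective and Learning Problem

We consider two goals: recovering the oracle's clustering up to relabeling, and finding any solution of nearly optimal cost. An algorithm must succeed for every oracle that meets its specification. Inexact membership queries easily achieve the second goal.

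**Lemma 1.** *Let $0<\epsilon\le1$. Given a membership oracle for $(\boldsymbol\mu,\mathsf U)$ with tolerance $\tau=\epsilon/(8\alpha k)$, one can find a solution of cost at most $(1+\epsilon)\mathsf J(\boldsymbol\mu,\mathsf U)$ in polynomial time.*

*Proof.* Query all entries, subtract $\tau$, replace negative values by zero, and normalize the rows. The result is entrywise at most $\mathsf U/(1-2k\tau)$. With the centers (2), its cost is at most $(1-2k\tau)^{-\alpha}\le1+\epsilon$ times the original cost. ∎

## 3 Algorithms and Theoretical Guarantees

### 3.1 Pairwise Algorithm

Fix $\alpha=1+a/b$, where $a,b$ are coprime positive integers, and let $d\ge2$. Choose disjoint index sets $A,B\subset[n]$ with
$$|A|=k(d+1)+1,\qquad |B|=kd+\binom{k+a-1}{a}\binom{d+b+1}{b}+1.$$
Let $\mathcal Q$ be the span of all products of $b$ factors taken from $1,x^{(1)},\dots,x^{(d)},\|x\|^2$. For a vector space $V$, let $\mathrm{Sym}^aV$ be the space spanned by formal commutative products of $a$ of its elements. When $\alpha=2$ we have $a=b=1$ and $\mathrm{Sym}^aV=V$.

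**Algorithm 1** (Recovery from pairs).

1. Query the matrix $(\mathcal O(i,i'))_{i\in B,\,i'\in A}$, and let $V\subset\mathbb R^B$ be its column space. If $\dim V=1$, place all centers at the mean of $\mathcal X$ and stop.
2. Compute the kernel $\mathcal K$ of the linear map $\mathrm{Sym}^aV\otimes\mathcal Q\to\mathbb R^B$ given by
$$(v_1\cdots v_a)\otimes p\mapsto\big(v_1(i)\cdots v_a(i)\,p(x_i)\big)_{i\in B}.$$
3. Let $\pi$ be the multiple of the iterated Laplacian $\Delta^{b-1}$ that sends $\|x\|^{2b}$ to $\|x\|^2$. For each $T$ in a basis of $\mathcal K$, write
$$\pi T=T_0\|x\|^2-2\sum_{l=1}^dT_l\,x^{(l)}+T_{d+1},\qquad T_l\in\mathrm{Sym}^aV.$$
Let $E$ be the span of all the vectors $T_0,\dots,T_d$.
4. Find linear operators $M_1,\dots,M_d$ on $E$ such that, for all these $T$ and all $l,l'\in[d]$,
$$M_lT_0=T_l,\qquad M_lT_{l'}=M_{l'}T_l,\qquad \sum_lM_lT_l=T_{d+1}.\tag{3}$$
5. Diagonalize the $M_l$ simultaneously. Their joint eigenvalues are the distinct centers. Find the multiplicities as in Section 4.1.2, and the memberships from (1).

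**Theorem 1.** *Let $n\ge|A|+|B|$. For all datasets outside a null subset of $\mathbb R^{nd}$, Algorithm 1 recovers every stationary clustering exactly, up to relabeling. It makes $|A||B|$ non-adaptive exact pairwise queries, which is $O(k^2d^2)$ for $\alpha=2$. It uses $\mathsf{poly}(k,d)+O(nkd)$ real arithmetic operations and root extractions, and one simultaneous diagonalization in dimension at most $k$.*

The null set does not depend on the clustering. This matters because the optimal centers are themselves functions of the data.

*Proof sketch.* For $\alpha=2$, the product $\mathsf U_{ij}\|x_i-\mu_j\|^2$ is independent of $j$. This gives linear relations between the columns of $\mathsf U$, with quadratic coefficients. On generic data there are no other such relations. They can be computed in any basis of the column space, so the unknown rotation is harmless. ∎

### 3.2 Hardness with Similarity Queries

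**Theorem 2.** *Fix $c\in(0,1)$, $C\ge1$ and $t\in\mathbb N$. Consider instances with $n$ points on the unit sphere of $\mathbb R^d$, rational coordinates of $O(\log n)$ bits, $k,d\le n^c$, and $\alpha=1+2/(d-3)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds a solution of cost at most $(1+n^{-c})\mathsf{OPT}$ with probability at least $1/2$, in either of the following models:*

*(a) it has similarity queries of all orders, with tolerance $n^{-C}$, for an optimal solution;*

*(b) it has exact similarity queries of order at most $t$ for a solution of cost at most $(1+n^{-C})\mathsf{OPT}$.*

For $C\ge3$, Lemma 1 solves both problems once similarity queries are replaced by membership queries.

Part (a) also covers independent Gaussian noise of inverse-polynomial variance. Indeed, an algorithm can add such noise to the answers itself. If $C$ is large enough, the tolerance then changes the law of its polynomially many answers by $o(1)$ in total variation.

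*Proof sketch.* We build a distribution on the sphere whose expected cost is a constant plus two nonnegative terms. The first penalizes centers that do not encode a satisfying assignment. The second penalizes deviations from prescribed moments, which can be computed without knowing an assignment. We then replace the distribution by $n$ points with almost the same low-degree moments. The optimal centers are close to the origin, so Taylor expansion expresses their similarities through the prescribed moments. The reduction can therefore answer the queries itself. ∎

### 3.3 The Special Case $\alpha=2$

**Theorem 3.** *Let $\alpha=2$, and fix $c\in(0,1)$ and $C\ge1$. There are a constant $k$ and arbitrarily large datasets on the unit sphere of $\mathbb R^5$ with the following property. For every algorithm using similarity queries of tolerance $n^{-C}$, there are an optimal solution and an oracle for it such that, with probability at least $1/2$, one of its centers is farther than $n^{-c}$ from all $k$ output centers. The running time and the number and order of the queries are unrestricted.*

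## 4 Proofs

### 4.1 Proof of Theorem 1

Let $\nu_1,\dots,\nu_r$ be the distinct centers, with multiplicities $k_1,\dots,k_r$. Put
$$q_j(x)=\|x-\nu_j\|^2,\qquad g_j=\prod_{l\ne j}q_l^{\,s},\qquad s=b/a.$$
The membership of $x$ in a cluster centered at $\nu_j$ is $g_j(x)/\sum_lk_lg_l(x)$, and the denominator is positive everywhere. Evaluation at the centers shows that the $g_j$ are linearly independent. For a multi-index $e$, write $g^e=\prod_jg_j^{e_j}$.

#### 4.1.1 Auxiliary Lemmata

**Lemma 2 (Identities).** *Let $p_e\in\mathcal Q$ for $|e|=a$. Then $\sum_ep_eg^e\equiv0$ if and only if the coefficient of each $g_j^a$ has the form $c_jq_j^b$, with $\sum_jc_j=0$, and all other coefficients vanish.*

*Proof.* Sufficiency holds because $q_j^bg_j^a=\prod_lq_l^b$. For necessity, divide by this product to get
$$\sum_ep_e\prod_jq_j^{-be_j/a}=0.$$
Restrict to a generic real line. Since $d\ge2$, the $q_j$ have $2r$ distinct nonreal roots on its complexification. Analytic continuation around a root of $q_j$ multiplies the term $e$ by $\exp(-2\pi\mathrm i\,be_j/a)$.

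As $\gcd(a,b)=1$, linear independence of the characters of $(\mathbb Z/a)^r$ shows that the terms in each residue class of $e$ modulo $a$ sum to zero. This holds on generic lines, and hence identically. The zero class consists of the pure powers $g_j^a$. Every other $e$ has all entries below $a$, so it is alone in its class and $p_e=0$.

We are left with $\sum_jp_j/q_j^b=0$. The $q_j$ are distinct irreducible real polynomials, so $q_j^b$ divides $p_j$. Since $\deg p_j\le2b$, we get $p_j=c_jq_j^b$, and then $\sum_jc_j=0$. ∎

**Lemma 3 (General position).** *Outside a null set of datasets, the following holds for all choices of centers. A function $\sum_jc_jg_j$ that vanishes on the items in $A$, or on those in $B$, is identically zero. A function $\sum_{|e|=a}p_eg^e$, with $p_e\in\mathcal Q$, that vanishes on the items in $B$ is identically zero.*

*Proof.* Fix $r\le k$. Each family is semialgebraic. Its number $P$ of parameters, including the centers, is smaller than the number $N$ of test items. A nonzero member is analytic on the connected set $\mathbb R^d\setminus\{\nu_1,\dots,\nu_r\}$, so its zero set has dimension at most $d-1$.

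Consider the tuples consisting of the parameters of a nonzero member and $N$ of its zeros. They form a semialgebraic set of dimension at most $P+N(d-1)<Nd$. Projection does not increase dimension [6], so the bad $N$-tuples of items form a null set. ∎

#### 4.1.2 Proof of Theorem 1

Let $w_j\in\mathbb R^B$ and $w_j'\in\mathbb R^A$ list the memberships in a cluster centered at $\nu_j$. The queried matrix is $\sum_jk_jw_j(w_j')^T$. By Lemma 3 both families are independent, so $w_1,\dots,w_r$ is a basis of $V$. If $r=1$, then (2) places the center at the mean. Assume now that $r\ge2$.

Put $W_j=w_j^a\in\mathrm{Sym}^aV$. Lemmas 2 and 3 give
$$\mathcal K=\Big\{\sum_jc_jW_j\otimes q_j^b:\ \sum_jc_j=0\Big\}.$$
The Laplacian commutes with translations, so $\pi q_j^b=q_j$. Hence
$$T_0=\sum_jc_jW_j,\qquad T_l=\sum_jc_j\nu_j^{(l)}W_j,\qquad T_{d+1}=\sum_jc_j\|\nu_j\|^2W_j.$$

Define a functional $\varphi$ on the span of the $W_j$ by $\varphi(W_j)=1$. As $T$ ranges over $\mathcal K$, the vector $T_0$ ranges over $\ker\varphi$. For $c=(1,-1,0,\dots,0)$, the numbers $\gamma_l=\varphi(T_l)$ form the nonzero vector $\gamma=\nu_1-\nu_2$. Thus $E$ is the span of the $W_j$.

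The operators $M_lW_j=\nu_j^{(l)}W_j$ solve (3). The difference of two solutions vanishes on $\ker\varphi$, so it has the form $z_l\varphi(\cdot)$ with $z_l\in E$. The other equations in (3) give
$$\gamma_{l'}z_l=\gamma_lz_{l'},\qquad \sum_l\gamma_lz_l=0.$$
Multiplying the first by $\gamma_{l'}$ and summing over $l'$ yields $\|\gamma\|^2z_l=0$. The solution is therefore unique, and its joint eigenvalues are the $\nu_j$.

The eigenvectors determine the lines through the $W_j$, and hence those through the $w_j$. Decomposing $\mathbf 1=\sum_jk_jw_j$ along these lines gives the vectors $k_jw_j$. At an item $i\in B$ that is not a center, the numbers $k_jw_j(i)q_j(x_i)^s$ are proportional to the $k_j$, whose sum is $k$. This determines the multiplicities. For fixed $a,b$, all the linear systems have size $\mathsf{poly}(k,d)$. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Hiding an Assignment from Its Moments

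**Lemma 4 (Local simulation).** *Fix $D\in\mathbb N$. From a Boolean circuit one can compute in polynomial time an even integer $m$, a polynomially bounded integer $k\ge2$, a list of $O(m)$ polynomials $f_i$ on $\mathbb R^m$, and rational numbers $(\bar y_e)_{|e|\le D}$, such that:*

1. *Each $f_i$ has degree at most four, involves at most six variables, has bounded coefficients, and takes values in $\{0,\pm2\}$ on $\{\pm1\}^m$.*
2. *The $f_i$ have a common zero in $\{\pm1\}^m$ if and only if the circuit is satisfiable.*
3. *If it is satisfiable, there are common zeros $y_1,\dots,y_k\in\{\pm1\}^m$ with $\frac1k\sum_jy_j^{\,e}=\bar y_e$ for all $|e|\le D$.*

*Proof.* Use NAND gates and one variable over $\mathbb F_2$ per wire. The circuit becomes a system of equations $w''+ww'+1=0$, together with $w_{\rm out}+1=0$. Replace every variable by a sum of $h=2D^2+D+1$ new variables, called its *shares*. Each equation is now a sum of at most $(h+1)^2$ monomials of degree at most two.

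Give each equation its own $(h+1)\times(h+1)$ grid graph. Place its monomials on distinct vertices and zeros on the rest, and call these the *charges*. Introduce a variable for every edge, and require the edges at each vertex to sum to its charge. In a connected graph, these constraints are solvable exactly when the total charge is zero.

In $\pm1$ notation, each constraint equates a product of at most four variables with a $\pm1$-valued multilinear function of at most two. Let $f_i$ be the difference of the two sides. Add a free variable if needed to make $m$ even. This proves the first two claims.

Fix a satisfying assignment. Choose the shares uniformly subject to their sums, and then choose the remaining variables uniformly subject to the constraints. We show that the joint law of any set $I$ of at most $D$ variables does not depend on the assignment.

Condition on the shares, so that different grids are independent. In one grid, delete the $D_0\le D$ edges that belong to $I$. Their values are uniform subject to one condition per remaining component: the deleted edges leaving the component must sum to its total charge. Some row and some column are intact, and all intact rows and columns lie in one component. This component misses at most $D_0^2$ vertices. Its condition is the sum of the others, because the total charge is zero.

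Thus the conditional law of $I$ is an explicit function of at most $2D^2+D<h$ shares. Those shares are independent uniform bits for every assignment. The law of $I$ can therefore be computed by a bounded enumeration, which defines the $\bar y_e$.

Finally, this random solution is generated by independent bits: $h-1$ per wire, one per element of a cycle basis of each grid, and one for the free variable. Each variable depends on boundedly many of them. We may replace the bits by $O(1)$-wise independent uniform bits without changing the moments of degree at most $D$. Such bits have a uniform sample space of polynomial size $k$, depending only on $D$ and on their number [2]. Its points give $y_1,\dots,y_k$. ∎

#### 4.2.2 Auxiliary Lemmata

Fix an integer $D\ge8$ and $\theta\in(0,1)$. For large $n$, put
$$\rho=1/\lceil n^\theta\rceil,\qquad \Lambda=\lceil n^\zeta\rceil.$$
We write $A\lesssim B$ if $A\le\Lambda^{O(1)}B$, with an exponent depending only on $D$. The constant $\zeta>0$ is chosen last, so that each of the finitely many factors hidden in this way is at most $n^{\theta/100}$.

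Throughout this subsection we assume the following.

- The integer $m$ is even, $2\le m,k\le\Lambda$, $d=m+3$ and $s=m/2$.
- $H$ is a rational polynomial on $\mathbb R^m$ of degree at most eight, its coefficients are at most $\Lambda$ in absolute value, and
$$H(u)\ge\tfrac1m\big(\|u\|^2-m\rho^2\big)^2.\tag{4}$$
- There are zeros $u_1^*,\dots,u_k^*$ of $H$ whose moments $\lambda_e=\frac1k\sum_j(u_j^*)^e$, for $|e|\le D$, are given rational numbers.

Our constructions use $H$ and the $\lambda_e$, but never the zeros themselves.

Write centers as $\mu=(u,v)\in\mathbb R^m\times\mathbb R^3$, and put $\mu_j^*=(u_j^*,0)$. By (4), $\|\mu_j^*\|=\sqrt m\,\rho$. For a unit vector $x$, let
$$K(x,\mu)=\big(1-2\langle x,\mu\rangle+\|\mu\|^2\big)^{-s},\qquad F_{\boldsymbol\mu}(x)=\frac1k\sum_jK(x,\mu_j),\qquad \ell_{\boldsymbol\mu}=F_{\boldsymbol\mu}^{-1/s}.$$
By (1), $\mathsf J(\boldsymbol\mu)$ is a fixed multiple of the average $\mathbb E_{\mathcal X}\ell_{\boldsymbol\mu}$. We consider only centers in the closed unit ball. Optimal centers lie there by (2), and projecting other centers onto it does not increase their cost. For these centers $0\le\ell_{\boldsymbol\mu}\le4$. Moreover, $\ell_{\boldsymbol\mu}(x)=k^{1/s}\min_p\sum_jp_j^\alpha\|x-\mu_j\|^2$, where $p$ ranges over probability vectors. It is therefore $4k$-Lipschitz in $x$ and in the largest displacement of a center.

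**Taylor estimate.** Suppose that $R=\max_j\|\mu_j\|\le1/(200\Lambda^2)$. Scale all centers by a complex number $z$ with $|z|\le1/(100\Lambda^2R)$, reading $\|z\mu\|^2$ as $z^2\|\mu\|^2$. Every product of at most $\Lambda$ kernels is then holomorphic in $z$ and within $0.1$ of $1$, and $\ell_{\boldsymbol\mu}(x)$ is within $0.2$ of $1$. By Cauchy's estimate, for each of these functions and each $D'\le D$,
$$\big|\text{function}-\text{its Taylor polynomial of degree }D'\text{ in the centers}\big|\lesssim R^{D'+1}.\tag{5}$$
The degree-$D$ Taylor polynomial of $\ell_{\boldsymbol\mu}(x)$ has degree at most $D$ in $x$, and is bounded by $4$ on the sphere.

**The base measure.** Let $\sigma$ be the law of $x=(\xi,\sqrt{1-\|\xi\|^2}\,\eta)$, where $\xi$ is uniform in the unit ball of $\mathbb R^m$ and $\eta$ is independent and uniform on $S^2$. Under the uniform measure on $S^{d-1}$, the density of $\xi$ is proportional to $\sqrt{1-\|\xi\|^2}$. The density of $\sigma$ with respect to that measure is therefore at least
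$$\mathbb E_\sigma\sqrt{1-\|\xi\|^2}\ge\mathbb E_\sigma(1-\|\xi\|^2)=\frac2{m+2}.\tag{6}$$

**Lemma 5 (Prescribing a potential).** *There is an efficiently computable linear map $p\mapsto p^\sharp$ on polynomials of degree at most $D$ on $\mathbb R^m$ such that*
$$\int p^\sharp(\xi)\,K(x,(u,0))\,d\sigma(x)=p(u)\qquad(\|u\|<1).\tag{7}$$
*It commutes with rotations and enlarges coefficients by a factor $\lesssim1$. Moreover, for a suitable $\delta=\Lambda^{-O(1)}$, the measure $\omega=(1-\delta H^\sharp)\sigma$ lies between $\sigma/2$ and $3\sigma/2$, and the function $\Psi(\mu)=1-\int K(x,\mu)\,d\omega(x)$ satisfies*
$$\Psi(\mu_j^*)=0,\qquad \Psi(u,v)\ge\delta\big(H(u)+\|v\|^2\big)\quad\text{on the closed unit ball.}\tag{8}$$

*Proof.* Let $\sigma'$ be defined like $\sigma$, but with $\eta$ uniform on $S^1$. This is the uniform measure on $S^{m+1}$. We use the following classical consequence of the Gegenbauer expansion [9, Chapter 1]. If $Y_j$ is a homogeneous harmonic polynomial of degree $j$ on $\mathbb R^{m+2}$, then
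$$\int Y_j(x)\,\|x-\mu\|^{-m}\,d\sigma'(x)=\frac m{m+2j}\,Y_j(\mu)\qquad(\|\mu\|<1).$$

For $v\in\mathbb R^2$ we have $\Delta_v\|v\|^{2i}=4i^2\|v\|^{2i-2}$. Hence
$$\tilde p(u,v)=\sum_{i\ge0}\frac{(-1)^i}{4^i(i!)^2}\,\|v\|^{2i}\Delta^ip(u)$$
is harmonic. Let $Y_j$ be its homogeneous parts. Obtain $p^\sharp$ from $\sum_j(1+2j/m)Y_j$ by substituting $1-\|u\|^2$ for $\|v\|^2$. Then $\int p^\sharp K\,d\sigma'=\tilde p(u,v)$. When $v=0$ the kernel does not involve $\eta$, which proves (7). Since $1^\sharp=1$, this also gives $\Psi(\mu^*_j)=0$.

Choose $\delta\le1/60$ so that, on the unit ball,
$$\delta|H^\sharp|\le\tfrac12,\qquad \delta H\le\tfrac12,\qquad \delta|\tilde H-H|\le\tfrac1{60}\|v\|^2.$$
For $\|\mu\|<1$, put $A=1-2\langle\xi,u\rangle+\|u\|^2+\|v\|^2$, and expand
$$K=\big(A-2\sqrt{1-\|\xi\|^2}\,\langle\eta,v\rangle\big)^{-s}$$
in powers of $\langle\eta,v\rangle$. The coefficients are nonnegative, and odd powers average to zero. The $2i$-th moment of a coordinate is $1/(2i+1)$ on $S^2$ and $\binom{2i}{i}4^{-i}$ on $S^1$. Their ratio is $2/3$ for $i=1$ and decreases with $i$. Comparing $\sigma$ with $\sigma'$ term by term gives
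$$\int K\,d\omega\le\frac23\,(1-\delta\tilde H)+\frac13\int A^{-s}\,d\omega,$$
where $\tilde H$ depends on $v$ only through $\|v\|$.

Since $A-\|v\|^2\le4$ and $s\ge1$, we have $A^{-s}\le(1-\|v\|^2/5)\,K(x,(u,0))$. By (7), the last integral is at most $(1-\|v\|^2/5)(1-\delta H)$. Therefore
$$\int K\,d\omega\le1-\delta H+\frac{\|v\|^2}{90}-\frac{\|v\|^2}{30}.$$
This proves (8) in the open ball. Fatou's lemma extends it to the boundary. ∎

**The data distribution.** For unit vectors $x_1,\dots,x_t$ with $t\le\Lambda$, take the degree-$D$ Taylor polynomial of $u\mapsto\prod_lK(x_l,(u,0))$, and replace each monomial $u^e$ by $\lambda_e$. Call the result $\Pi(x_1,\dots,x_t)$. The Taylor coefficients are $\lesssim1$, and $\Pi$ is computable in polynomial time.

Put $G(x)=\Pi(x)$. By (5),
$$|G-F_{\boldsymbol\mu^*}|\lesssim\rho^{D+1},\qquad |G-1|\lesssim\rho.\tag{9}$$
Our data distribution is $P=G^\alpha\omega/Z$, where $Z$ is the normalizing constant. Its density with respect to $\sigma$ lies in $[1/4,4]$.

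**Lemma 6 (Discretization).** *In randomized polynomial time one can construct a dataset $\mathcal X$ of $n$ rational unit vectors, with coordinates of $O(\log n)$ bits, such that with probability at least $0.9$:*

*(i) $|\mathbb E_{\mathcal X}\ell_{\boldsymbol\mu}-\mathbb E_P\ell_{\boldsymbol\mu}|\le n^{-1/3}$ for all centers in the unit ball;*

*(ii) $|\mathbb E_{\mathcal X}p-\mathbb E_Pp|\le\rho^{D+1}\sup_{S^{d-1}}|p|$ for all polynomials $p$ of degree at most $D$.*

*Proof.* Draw $n$ independent points from $P$ by rejection sampling from $\sigma$. Apply Hoeffding's inequality on a $1/n$-net of tuples of centers, of size at most $(3n)^{kd}$. By the Lipschitz bound, (i) holds with error $n^{-0.4}$, with probability $1-o(1)$. We now move the points slightly to obtain (ii).

Let $\psi$ be the vector formed by an orthonormal basis of the spherical harmonics of degrees $1,\dots,D$. It has $\lesssim1$ entries. These entries and their first two derivatives are $\lesssim1$, by the addition formula and Bernstein's inequality on great circles. Let $\nabla\psi$ be the matrix whose rows are their tangential gradients, and put
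$$\mathsf r=\mathbb E_{\mathcal X}\psi-\mathbb E_P\psi,\qquad \Gamma=\mathbb E_{\mathcal X}\big[\nabla\psi\,\nabla\psi^T\big].$$
Under the uniform measure, the expectation of $\nabla\psi\nabla\psi^T$ is diagonal, with entries $j(j+d-2)\ge m+2$. By (6), its expectation under $P$ is at least $I/2$. Another application of Hoeffding's inequality gives $\|\mathsf r\|\le n^{-0.4}$ and $\Gamma\succeq I/3$, with probability $1-o(1)$.

Move each $x_i$ along a great circle by the tangent vector $-\nabla\psi(x_i)^T\Gamma^{-1}\mathsf r$. The first-order change in $\mathsf r$ is exactly $-\mathsf r$. As long as $\Gamma\succeq I/4$, each point moves by $\lesssim\|\mathsf r\|$. The new residual has norm $\lesssim\|\mathsf r\|^2$, and hence at most $n^{-1/3}\|\mathsf r\|$.

Repeat this step. The total displacement of a point is $\lesssim n^{-0.4}$, so $\Gamma\succeq I/4$ and (i) remain true. After boundedly many steps, $\|\mathsf r\|\le\rho^{D+1}/2$. Expanding $p$ in harmonics and applying the Cauchy–Schwarz inequality gives (ii).

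It suffices to carry out these computations to a fixed inverse-polynomial accuracy. To compute $\mathbb E_P\psi$, expand $G^\alpha$ in boundedly many powers of $G-1$, using (9), and integrate monomials against $\sigma$ in closed form. At the end, round the points in stereographic coordinates to make them rational unit vectors. ∎

**Lemma 7 (Good solutions).** *Let $\mathcal X$ be any dataset of unit vectors satisfying (i) and (ii). Then:*

1. *If $\mathsf J(\boldsymbol\mu)\le(1+\rho^9)\mathsf{OPT}$, then $H(u_j)\le\rho^8$ for every $j$.*
2. *$\mathsf J(\boldsymbol\mu^*)\le(1+\rho^D)\mathsf{OPT}$.*
3. *From $\mathcal X$ and the $\lambda_e$, one can answer any similarity query in polynomial time, so that the answer is within $\rho^{D/2-1}$ of the true value for every optimal solution.*

*Proof.* Let $\phi(w)=w^{-1/s}-1+(w-1)/s$. By convexity, $\phi\ge0$. Its second derivative shows that $(w-1)^2\lesssim\phi(w)\lesssim(w-1)^2$ on $[1/2,2]$. Since $\alpha=1+1/s$,
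$$G^\alpha F_{\boldsymbol\mu}^{-1/s}=\alpha G-F_{\boldsymbol\mu}/s+G\,\phi(F_{\boldsymbol\mu}/G).$$
Integrating against $\omega$ gives $\mathbb E_P\ell_{\boldsymbol\mu}=c_0+\mathcal E(\boldsymbol\mu)$, where $c_0$ does not depend on the centers and
$$Z\,\mathcal E(\boldsymbol\mu)=\frac1{sk}\sum_j\Psi(\mu_j)+\int G\,\phi(F_{\boldsymbol\mu}/G)\,d\omega.\tag{10}$$
All terms in (10) are nonnegative. By (8) and (9), $\mathcal E(\boldsymbol\mu^*)\lesssim\rho^{D+1}$.

Let $R=\max_j\|\mu_j\|$. Properties (i) and (ii), together with (5), give
$$\mathrm{err}(\boldsymbol\mu):=|\mathbb E_{\mathcal X}\ell_{\boldsymbol\mu}-\mathbb E_P\ell_{\boldsymbol\mu}|\lesssim\min\{n^{-1/3},\ R^{D+1}+\rho^{D+1}\}.\tag{11}$$
The second bound is trivial when $R>1/(200\Lambda^2)$, so (11) holds for all centers in the ball.

Suppose that $\mathbb E_{\mathcal X}\ell_{\boldsymbol\mu}$ is within $\kappa$ of its minimum, where $\rho^{D+1}\le\kappa\le\rho^4$. Comparison with $\boldsymbol\mu^*$ gives $\mathcal E(\boldsymbol\mu)\lesssim\kappa+\mathrm{err}(\boldsymbol\mu)$. On the other hand, (4) and (8) give $R^4\lesssim\rho^4+\mathcal E(\boldsymbol\mu)$.

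The first bound in (11) now yields $R\lesssim\rho+n^{-1/12}$. The second yields $R^4\lesssim\rho^4+R^{D+1}$, and $R$ is already small enough for the last term to be absorbed on the left. We conclude that
$$R\lesssim\rho,\qquad \mathrm{err}(\boldsymbol\mu)\lesssim\rho^{D+1},\qquad \mathcal E(\boldsymbol\mu)\lesssim\kappa.\tag{12}$$

*Part 1.* Take $\kappa=4\rho^9$. Then (8), (10) and (12) give $H(u_j)\lesssim\rho^9$, so $H(u_j)\le\rho^8$.

*Part 2.* For the rest of the proof, let $\boldsymbol\mu$ be optimal and take $\kappa=\rho^{D+1}$. Then
$$\mathbb E_{\mathcal X}\ell_{\boldsymbol\mu^*}-\mathbb E_{\mathcal X}\ell_{\boldsymbol\mu}\le\mathcal E(\boldsymbol\mu^*)+\mathrm{err}(\boldsymbol\mu^*)+\mathrm{err}(\boldsymbol\mu)\lesssim\rho^{D+1}.$$
The claim follows because $\ell_{\boldsymbol\mu}\ge0.8$.

*Part 3.* Since $R\lesssim\rho$, the ratio $F_{\boldsymbol\mu}/G$ lies in $[1/2,2]$. The two terms of (10) therefore give
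$$\|v_j\|\lesssim\rho^{D/2},\qquad \|F_{\boldsymbol\mu}-G\|_{L^2(\sigma)}\lesssim\rho^{D/2}.$$
Let $\boldsymbol\mu^\circ$ consist of the centers $(u_j,0)$. Replacing $\mu_j$ by $\mu_j^\circ$ changes a product of at most $\Lambda$ kernels by $\lesssim\rho^{D/2}$. With (9), this shows that $\|F_{\boldsymbol\mu^\circ}-F_{\boldsymbol\mu^*}\|_{L^2(\sigma)}\lesssim\rho^{D/2}$. Integrating this difference against $(u^e)^\sharp$ and using (7), we obtain
$$\Big|\frac1k\sum_ju_j^e-\lambda_e\Big|\lesssim\rho^{D/2}\qquad(|e|\le D).\tag{13}$$

By (1), a similarity of order $t$ equals
$$k^{1-t}\;\frac{\frac1k\sum_j\prod_{l=1}^tK(x_{i_l},\mu_j)}{\prod_{l=1}^tF_{\boldsymbol\mu}(x_{i_l})}.$$
For $t\le\Lambda$, answer $k^{1-t}\,\Pi(x_{i_1},\dots,x_{i_t})/\prod_lG(x_{i_l})$. The true numerator and each factor of the true denominator are within $0.1$ of $1$. By (5) and (13), each is approximated with error $\lesssim\rho^{D/2}$. The relative error of the answer is thus $\lesssim\rho^{D/2}$, and similarities are at most $1$.

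For $t>\Lambda$, answer $0$. Every membership is at most $1.1/(0.9k)<2/3$, so the similarity is at most $(2/3)^{t-1}$. This is smaller than every fixed power of $1/n$. ∎

#### 4.2.3 Proof of Theorem 2

Take $\theta=c/10$. Choose $D\ge8$ so that $\theta(D/2-1)\ge C$ and $\theta(D'-1)\ge C$, where $D'=\lfloor D/t\rfloor$ and $t$ is the order in part (b). Given a circuit, apply Lemma 4 and put
$$H(u)=\sum_{l=1}^m(u_l^2-\rho^2)^2+\rho^8\sum_if_i(u/\rho)^2,\qquad \lambda_e=\rho^{|e|}\bar y_e,$$
where $u_l$ now denotes a coordinate of $u$. The polynomial $H$ has degree at most eight and coefficients $O(m)$. It satisfies (4) by the Cauchy–Schwarz inequality. Let $n$ be a sufficiently large polynomial in the size of the circuit, and take $\zeta<c$.

Suppose that the circuit is satisfiable. The assumptions of Section 4.2.2 then hold with $u_j^*=\rho y_j$, and $\alpha=1+2/m=1+2/(d-3)$. Construct $\mathcal X$ by Lemma 6, and assume that (i) and (ii) hold.

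For part (a), Lemma 7(3) supplies an oracle of tolerance $n^{-C}$.

For part (b), let $p_i$ be the Taylor polynomial of degree $D'$ of $u\mapsto K(x_i,(u,0))$, and define
$$\mathsf U'_{ij}=\frac{p_i(u_j^*)}{\sum_lp_i(u_l^*)}.$$
By (5), these entries agree with the memberships induced by $\boldsymbol\mu^*$ up to a relative error $\lesssim\rho^{D'+1}$. In particular they are positive, and Lemma 7(2) gives $\mathsf J(\boldsymbol\mu^*,\mathsf U')\le(1+n^{-C})\mathsf{OPT}$. A product of at most $t$ of the $p_i$ has degree at most $D$. Every similarity of $\mathsf U'$ of order at most $t$ is therefore a rational number that we can compute exactly from the $\lambda_e$.

Run the supposed algorithm with the simulated oracle, and project its centers onto the unit ball. Since $n^{-c}\le\rho^9$, Lemma 7(1) shows that on success its first center $(u,v)$ satisfies $H(u)\le\rho^8$. Let $y$ be the vector of signs of $u$. The two sums in $H$ give
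$$\|u/\rho-y\|_\infty\le\rho^2,\qquad |f_i(u/\rho)|\le1.$$
Hence $|f_i(y)|\le1+O(\rho^2)<2$, which forces $f_i(y)=0$ for every $i$.

For an arbitrary circuit, run this procedure with a polynomial time limit, and accept only if it produces a common zero of the $f_i$. It never accepts an unsatisfiable circuit, and it accepts a satisfiable one with probability at least $0.45$. Thus $\mathsf{NP}=\mathsf{RP}$. ∎

### 4.3 Proof of Theorem 3

Use Section 4.2.2 with $m=2$, so that $\alpha=2$ and $d=5$. Take $\theta=c/10$, choose $D\ge8$ with $\theta(D/2-1)\ge C+1$, and put
$$k=D+1,\qquad H(u)=(\|u\|^2-2\rho^2)^2.$$
Let the $u_j^*$ form a regular $k$-gon on the zero set of $H$. Their moments up to degree $D$ are those of the uniform measure on that circle. Hence $G$ and $P$ are invariant under rotations of the $u$-plane.

Take a dataset satisfying (i) and (ii), and join its $2k$ copies under rotation by multiples of $\pi/k$. The resulting dataset has $n'=2kn$ points, and it still satisfies (i) and (ii). Rotating one optimal solution gives $2k$ optimal solutions. By Lemma 7(3), a single list of answers has tolerance $(n')^{-C}$ for all of them.

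By Lemma 7(1), the first center $(u,v)$ has $\|u\|\ge\rho$. Its $2k$ rotated images are at mutual distance at least $2\rho\sin(\pi/2k)\ge2\rho/k$. For large $n$ we have $\rho/k>(n')^{-c}$, so $k$ output centers can be within $(n')^{-c}$ of at most $k$ of these images. The output has the same law for all $2k$ targets. Some target is therefore missed with probability at least $1/2$. ∎

## 5 Conclusion and Outlook

Exact pairwise similarities determine a fuzzy $k$-means solution efficiently on almost every sufficiently large dataset. Similarities of any order and any inverse-polynomial accuracy can nevertheless leave the problem NP-hard, although membership queries of fixed polynomial accuracy solve it. The following questions remain open.

- Does Theorem 2 hold for a fixed fuzzifier, such as $\alpha=2$? Our construction needs many nearly flat directions of the potential $\int\|x-\mu\|^{-2s}d\omega(x)$. Away from the data, its Hessian has at most $2s+2$ nonnegative eigenvalues, so a different idea is needed.
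- Do exact similarities of bounded order for an exactly optimal solution give a polynomial-time algorithm on every dataset? Theorem 1 excludes a null set, and Theorem 2(b) uses an almost optimal target.
- Can the $O(k^2d^2)$ pairwise queries for $\alpha=2$ be reduced to $O(kd)$ while keeping polynomial running time?
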